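\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Open Problem}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CK}{\mathrm{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Periodic Layers Give a Short Construction of an Effective\\ Non-Sofic Shift with Polynomial Block Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Destombes and Romashchenko proved that for every $\epsilon>0$ and every computable time bound $T$, some non-empty effective shift on $\Z^2$ has the following property: each of its $n\times n$ patterns has plain Kolmogorov complexity $O(\log n)$ and $T(n)$-time-bounded complexity $\Omega(n^{2-\epsilon})$. We give a short proof of this theorem. We split the grid into dyadic layers and color each layer periodically and independently of the others, using a single counting argument. We also give a direct proof of their corollary that an effective shift on $\Z^2$ with polynomial block complexity need not be sofic.
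\end{abstract}

\section{Introduction}

A \emph{shift} on $\Z^2$ is a non-empty set consisting of all colorings of the grid, by letters of a finite alphabet, that avoid a given family of finite patterns. Shifts are usually classified by how hard they are to specify. A shift is
\begin{itemize}
\item \emph{of finite type} (an SFT) if finitely many forbidden patterns suffice to define it;
\item \emph{sofic} if it is the image of an SFT under a letter-to-letter map;
\item \emph{effective} if it can be defined by a family of forbidden patterns that an algorithm enumerates.
\end{itemize}
Each class is strictly contained in the next one. The boundary between the last two is hard to locate, since many shifts with complicated definitions turn out to be sofic; see \cite{mozes,westrick} and the recent general criterion in \cite{cgpv}.

\bigskip
\noindent\textbf{Non-sofic shifts with few patterns.}
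The traditional proofs of non-soficness rest on counting. In an SFT, an $n\times n$ square interacts with its exterior through $O(n)$ cells, so one looks for more than $2^{O(n)}$ patterns that the exterior has to tell apart. This idea was developed by Pavlov \cite{pavlov} and by Kass and Madden \cite{km}, and recently, by means of communication complexity, by Gladkov and Mitrofanov \cite{gm}. It cannot apply to a shift that has only polynomially many $n\times n$ patterns.

Destombes and Romashchenko \cite{dr} found an obstacle of a different kind. Their main theorem \cite[Theorem~4]{dr}, restated below as Theorem~\ref{th:main}, provides an effective shift in which every $n\times n$ pattern is printed by a program of length $O(\log n)$, whereas a program that prints it within a prescribed computable time must have length $\Omega(n^{2-\epsilon})$. For a suitable choice of the parameters such a shift is not sofic, although it has few patterns.

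The proof in \cite[Appendix~B]{dr} is an induction on a hierarchy of blocks (see also the thesis \cite[Section~2.1]{thesis}); we know of no other earlier proof. Every block is a permutation of all blocks of the previous level, and the permutations of one level are chosen to be jointly incompressible. A lemma transfers this incompressibility to arbitrary subfamilies of blocks, and several interdependent sequences of time thresholds pay for the reductions. The same paper contains an easier hierarchical construction \cite[Theorem~$4'$]{dr}, whose lower bound is proven only for infinitely many $n$. In both cases non-soficness is deduced from a second recursive construction, due to Durand, Levin, and Shen \cite{dls}.

\bigskip
\noindent\textbf{Our approach.}
We prove the full theorem by giving each scale its own set of cells, a \emph{layer}. Every layer is colored periodically, and its period is a fixed power of the spacing of its cells. A window that covers one period of a layer determines the coloring of the whole layer. Hence a pattern with a short and fast program fits only a few colorings, and we can choose a coloring that fits no such pattern. This gives the lower bound. For the upper bound, note that the layers of spacing less than $n$ have a common period $\poly(n)$, while all remaining layers together occupy at most one cell of an $n\times n$ window.

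The layers do not interact. Thus we need no induction and no joint incompressibility, and the proof of the theorem involves no time bound other than the given one. We also replace the theorem of Durand, Levin, and Shen by a one-paragraph observation about sofic shifts (Proposition~\ref{p:sofic}).

The ingredients are familiar. Filling a grid with sparser and sparser periodic layers is the Toeplitz construction \cite{jk,cortez}, which is often used to store data in multidimensional shifts; see, e.g., \cite{hm,ch}. As in \cite{dr}, we use exhaustive search to find an object that is hard for fast programs and is therefore easy for slow ones. Recovering a full period from an unaligned window is close to Claim~2 in the proof of \cite[Theorem~$4'$]{dr}. Proposition~\ref{p:sofic} relies on the usual operation of refilling a square with its border fixed, as in \cite{dls,km} and \cite[Section~4]{dr}. Our contribution is the shorter way of combining these ideas.

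Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:main} contains the statements and all proofs.

\section{Preliminaries}\label{s:prelim}

\paragraph{Shift spaces}
Let $B_n=\{0,\ldots,n-1\}^2$. An \emph{$n\times n$ pattern} is a map from $B_n$ to the alphabet. It is \emph{globally admissible} in a shift if it occurs, at some position, in a configuration of this shift. The number of such patterns, as a function of $n$, is the \emph{block complexity} of the shift. We use the standard fact that every sofic shift is a letter-to-letter image of an SFT whose forbidden patterns are pairs of horizontally or vertically adjacent letters. (Take large enough square blocks of the original SFT as new letters, and require that neighbors agree on their overlap.)

\paragraph{Kolmogorov complexity}
Logarithms are binary, and patterns are encoded row by row. Fix an optimal Turing machine $U$, see \cite{lv}. The \emph{plain complexity} $\CK(P)$ is the least length of a binary program on which $U$ outputs $P$. The \emph{time-bounded complexity} $\CK^t(P)$ is the least length of a program on which $U$ does so within $t$ steps, or $\infty$ if there is none. We need only three basic facts.
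\begin{itemize}
\item[(K1)] There are fewer than $2^m$ programs of length less than $m$, and each has at most one output.
\item[(K2)] Given $P$, $t$, and $m$, one can decide whether $\CK^t(P)<m$.
\item[(K3)] If a fixed algorithm produces $P$ from an input of $k$ bits in $t$ steps, then $\CK(P)\le k+O(1)$ and $\CK^{\poly(t)}(P)\le k+O(1)$.
\end{itemize}
The symbols $O(\cdot)$ and $\Omega(\cdot)$ refer to $n\to\infty$. Their constants may depend on the shift, but not on the pattern.

\section{Periodic layers make all large patterns hard to compress quickly}\label{s:main}

Our aim is to prove the following result.

\begin{theorem}[{\cite[Theorem~4]{dr}}]\label{th:main}
Let $\epsilon>0$, and let $T:\mathbb{N}\to\mathbb{N}$ be a total computable function. There is a non-empty effective shift ${\cal S}\subseteq\{0,1\}^{\Z^2}$ in which every globally admissible $n\times n$ pattern $P$ satisfies
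\begin{itemize}
\item[(i)] $\CK(P)=O(\log n)$,
\item[(ii)] $\CK^{T(n)}(P)=\Omega(n^{2-\epsilon})$.
\end{itemize}
\end{theorem}

Before the proof, we explain how the theorem yields a non-sofic shift.

\begin{proposition}\label{p:sofic}
Let $\cal S$ be a sofic shift on $\Z^2$ with block complexity $N(n)$. There is a time bound $t(n)=2^{O(n^2)}$ such that every globally admissible $n\times n$ pattern $P$ satisfies
\[
\CK^{t(n)}(P)\le \log N(n)+O(n).
\]
\end{proposition}

\begin{proof}
Write ${\cal S}=\pi({\cal S}')$, where $\pi$ is a letter-to-letter map and ${\cal S}'$ is an SFT defined by forbidden pairs of adjacent letters. Choose $y\in{\cal S}'$ such that $\pi(y)$ coincides with $P$ on $B_n$, and let $\beta$ be the restriction of $y$ to the $4n$ outside cells adjacent to $B_n$. Consider all $n\times n$ patterns $Q$ such that $Q\cup\beta$ contains no forbidden pair, and list their distinct images $\pi(Q)$ in lexicographic order. This list contains $P$, and it can be computed from $n$ and $\beta$ in time $2^{O(n^2)}$.

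Writing any such $Q$ into $y$ on $B_n$ gives a configuration of ${\cal S}'$. Hence all patterns in the list are globally admissible in $\cal S$, and there are at most $N(n)$ of them. So $P$ is recovered in time $2^{O(n^2)}$ from $n$ and $\beta$, which take $O(n)$ bits, and from its index in the list, which takes $\lceil\log N(n)\rceil$ bits. Now apply (K3).
\end{proof}

\begin{corollary}[{\cite[Corollary~1]{dr}}]\label{c:nonsofic}
Some effective shift on $\Z^2$ has polynomially bounded block complexity and is not sofic.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\epsilon=2/3$ and $T(n)=2^{n^3}$. By (i) and (K1), the block complexity is $2^{O(\log n)}$. If the shift were sofic, Proposition~\ref{p:sofic} would give $\CK^{T(n)}(P)=O(n)$ for its $n\times n$ patterns, since $t(n)\le T(n)$ for large $n$. This contradicts the bound $\Omega(n^{4/3})$ in (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
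Fix an integer $c\ge 2$ with $2/c\le\epsilon$, and put
\[
p_i=2^{ci},\qquad m_i=(p_i/2^i)^2=p_i^{\,2-2/c}.
\]
Note that $p_i\le m_i\le 2^{m_i}$. For $i\ge1$, the $i$-th \emph{layer} is
\[
\Lambda_i=2^{i-1}\Z^2\setminus 2^{i}\Z^2 .
\]
The layers partition $\Z^2\setminus\{0\}$, see Fig.~\ref{f:layers}. An \emph{$i$-coloring} is a map $f:\Lambda_i\to\{0,1\}$ with period $p_i$ in both coordinates. The square $B_{p_i}$ contains $4m_i-m_i=3m_i$ cells of $\Lambda_i$, so there are exactly $2^{3m_i}$ different $i$-colorings. We say that an $n\times n$ pattern $P$ \emph{fits} an $i$-coloring $f$ \emph{at position} $u\in\Z^2$ if
\[
P(v)=f(u+v)\quad\text{for all } v\in B_n \text{ such that } u+v\in\Lambda_i .
\]
This condition depends on $u$ only modulo $p_i$.

\begin{figure}[ht]
\[
\begin{array}{ccccccccc}
4&1&2&1&3&1&2&1&4\\
1&1&1&1&1&1&1&1&1\\
2&1&2&1&2&1&2&1&2\\
1&1&1&1&1&1&1&1&1\\
3&1&2&1&3&1&2&1&3\\
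1&1&1&1&1&1&1&1&1\\
2&1&2&1&2&1&2&1&2\\
1&1&1&1&1&1&1&1&1\\
\ast&1&2&1&3&1&2&1&4
\end{array}
\]
\caption{The cells of $B_9$, labeled by the numbers of their layers. The star marks the origin.}\label{f:layers}
\end{figure}

\medskip
\noindent\underline{Stage 1: coloring one layer.}
Call a binary $n\times n$ pattern $P$ \emph{$i$-easy} if
\[
p_i\le n<p_{i+1}\quad\text{and}\quad \CK^{T(n)}(P)<m_i .
\]

\begin{claim}\label{cl:layer}
Given $i\ge1$, one can compute an $i$-coloring $f_i$ that no $i$-easy pattern fits at any position.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:layer}]
Take an $i$-easy $n\times n$ pattern $P$ and a position $u\in B_{p_i}$. Since $n\ge p_i$, the square $u+B_n$ meets every residue class modulo $p_i$, so $P$ fits at most one $i$-coloring at $u$. By (K1) there are fewer than $2^{m_i}$ patterns that are $i$-easy, counting all sizes together. Hence the pairs $(P,u)$ rule out fewer than
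\[
2^{m_i}\,p_i^2\le 2^{3m_i}
\]
colorings, and at least one coloring remains. By (K2) we can list all these pairs, so we can find the lexicographically first remaining coloring.
\end{proof}

\noindent\underline{Stage 2: defining the shift.}
For a given $n$, let $j=\lceil\log n\rceil$, so that $n\le 2^j<2n$. Call a binary $n\times n$ pattern \emph{legal} if it fits all of $f_1,\ldots,f_j$ at one common position.

\begin{claim}\label{cl:legal}
There are at most $2(2n)^{2c}$ legal $n\times n$ patterns, and their list is computable from $n$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:legal}]
The periods $p_1,\ldots,p_j$ divide $p_j$, so it suffices to try the positions $u\in B_{p_j}$. There are $p_j^2\le(2n)^{2c}$ of them. The layers $\Lambda_1,\ldots,\Lambda_j$ cover everything except $2^j\Z^2$, and $u+B_n$ contains at most one point of $2^j\Z^2$ because $n\le 2^j$. Thus $u$ determines all letters of the pattern except at most one. These letters are computable by Claim~\ref{cl:layer}.
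\end{proof}

Define $\cal S$ by forbidding all square patterns that are not legal. This set is non-empty: it contains the configuration that equals $f_i$ on each $\Lambda_i$ and $0$ at the origin. By Claim~\ref{cl:legal}, it is an effective shift.

\medskip
\noindent\underline{Stage 3: the two bounds.}
Let $P$ be a globally admissible $n\times n$ pattern of $\cal S$. Then $P$ is legal. By Claim~\ref{cl:legal}, it can be computed from $n$ and its index in a list of length at most $2(2n)^{2c}$. These data take $O(\log n)$ bits, so (K3) gives~(i).

Now let $n\ge 2^c$, and choose $i\ge1$ with $p_i\le n<p_{i+1}=2^cp_i$. Then $i\le\log n$, so the legal pattern $P$ fits $f_i$. By Claim~\ref{cl:layer}, it is not $i$-easy. Therefore
\[
\CK^{T(n)}(P)\ \ge\ m_i\ =\ p_i^{\,2-2/c}\ >\ (n/2^c)^{2-2/c}\ \ge\ 4^{-c}\,n^{2-\epsilon},
\]
which is (ii).
\end{proof}

\begin{remark}
The algorithm that lists the legal patterns halts for every $n$, so its running time is a computable function of $n$. Hence (i) holds in the stronger form $\CK^{T'(n)}(P)=O(\log n)$ for some computable $T'$. This is the refinement stated in \cite[Remark~2]{dr}.
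\end{remark}

\begin{remark}
Proposition~\ref{p:sofic} is not a substitute for the theorem of \cite{dls} in general. That theorem finds \emph{one} configuration with patterns of complexity $O(n)$ in an arbitrary sofic shift. The proposition gives this bound for \emph{all} patterns, but only if the block complexity is $2^{O(n)}$. Under this restriction it also applies to shifts that contain simple configurations along with hard ones. Examples are the mirror and semi-mirror shifts with polynomial block complexity, which are treated in \cite[Section~4]{dr} by the method of epitomes.
\end{remark}

\section{Conclusion}

The gap between plain and time-bounded complexity in Theorem~\ref{th:main} can be created separately at each scale. The construction has one parameter $c$, which trades the number of patterns against their hardness: the block complexity is $O(n^{2c})$, and the time-bounded complexity is $\Omega(n^{2-2/c})$. In particular, the choice $c=3$ gives Corollary~\ref{c:nonsofic} with block complexity at most $128\,n^6$. We have not tried to optimize this exponent.

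\begin{problem*}
Find the infimum of the numbers $\alpha$ for which some effective non-sofic shift on $\Z^2$ has block complexity $O(n^\alpha)$.
\end{problem*}

\end{document}
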